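\documentclass{article}
\usepackage{amsmath,amssymb}

\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\cC{\mathcal C}
\def\bT{\mathbf T}
\def\bZ{\mathbf Z}
\def\bF{\mathbf F}
\def\bU{\mathbf U}
\def\eps{\varepsilon}
\newcommand{\qed}{\hfill$\square$\bigskip}
\newcommand{\proof}{\noindent{\bf Proof}~~}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Max}{\textsc{White}}
\newcommand{\Min}{\textsc{Black}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{Claim}{Claim}

\title{Mean Payoff Stochastic Games with Stationary Random Rewards and Fixed Transition Probabilities Have a Uniform Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite two-person zero-sum stochastic games with mean payoff in which the transition probabilities are fixed but the local rewards change randomly over time. The rewards are an integrable function of an ergodic Markov chain on an arbitrary measurable space, which both players observe and neither controls. This covers every integrable stationary ergodic reward process, whether the players know only its past or also its entire future. We prove that such a game has a uniform value for almost every initial state of the chain. The game need not be ergodic and the rewards need not be mixing, so this extends the theorem of Mertens and Neyman from constant to stationary rewards. It also gives a strong law of large numbers for stationary products of Shapley operators with common transition probabilities. For games with perfect information (BWR-games) and bounded rewards, we show moreover that a potential transformation brings the game to canonical form up to an arbitrarily small mean error, and that both players have $\eps$-optimal pure stationary strategies.
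\end{abstract}

\section{Introduction}

\subsection{Basic concepts}

A \emph{finite stochastic game} is played on a set $V$ of $n$ positions by a maximizer, \Max, and a minimizer, \Min. At a position $v$ they simultaneously choose actions $i$ and $l$ from finite sets depending on $v$. We call $e=(v,i,l)$ a \emph{move} and write $E$ for the set of moves. After the move $e$, \Min\ pays \Max\ a \emph{local reward} $r(e)$, and the next position is $u$ with probability $p(e,u)$. A \emph{BWR-game} is the special case on a digraph in which, at each position, just one of \Min, \Max\ and nature selects an outgoing arc. The reward at a random position is then the mean reward of its arcs.

We let the rewards depend on an \emph{environment}. This is a Markov kernel $Q$ on a measurable space $\Omega$ with an invariant probability $\PP$. We assume that it is \emph{ergodic}: every bounded function with $Qf=f$ almost everywhere (a.e.) is a.e.\ constant. A measurable map $r:\Omega\to\RR^E$ is given. At time $t=0,1,\dots$ the players observe the position $v_t$ and the state $\omega_t$. They make a move $e_t$, whose reward is $r(\omega_t)(e_t)$. Then $v_{t+1}$ is drawn from $p(e_t,\cdot)$ and, independently, $\omega_{t+1}$ from $Q(\omega_t,\cdot)$. Strategies may be randomized and may depend measurably on the whole past. A strategy is \emph{pure stationary} if it selects one action as a function of $(v_t,\omega_t)$.

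Let $\gamma_N(\sigma,\tau)$ be the expected average of the first $N$ rewards under strategies $\sigma,\tau$, given $(v_0,\omega_0)=(v,\omega)$. We say that \Max\ \emph{guarantees} $a$ with $\sigma$ if there is $N_0$ such that $\gamma_N(\sigma,\tau)\ge a$ for all $\tau$ and all $N\ge N_0$. The definition for \Min\ is symmetric. A number $\mu$ is the \emph{uniform value} at $(v,\omega)$ if, for every $\eps>0$, \Max\ can guarantee $\mu-\eps$ and \Min\ can guarantee $\mu+\eps$. Such strategies are \emph{$\eps$-optimal}. In this case $\mu$ is also the value for the mean payoff $\liminf_N\gamma_N$, and the limit of the values of the $N$-stage games.

The Markov property is only a way of recording what the players know. Suppose that the rewards are driven by a stationary ergodic sequence $(\xi_t)$ of real vectors. If the players see it as it unfolds, take $\omega_t=(\dots,\xi_{t-1},\xi_t)$. If they know it in advance, take $\omega_t=(\xi_t,\xi_{t+1},\dots)$. If they see only stationary public signals, let $\omega_t$ be the signals so far and $r(\omega_t)$ the conditional expectation of the rewards.

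One cannot simply replace the rewards by their means. Let \Max\ move freely between positions $0$ and $1$ and earn $1$ whenever $v_t=\xi_t$. For independent fair bits $\xi_t$, the value is $1/2$ without foresight and $1$ with it. The value may also depend on $\omega$. If both $v_t$ and $\xi_t$ are forced to alternate, it is $0$ or $1$ according to their phases.

\medskip

The theory for constant rewards is classical. BWR-games were introduced in \cite{GKK88}. They have optimal pure stationary strategies \cite{Gil57,LL69}, and a potential transformation brings them to a canonical form in which locally optimal moves are globally optimal \cite{BEGM13}. With simultaneous moves, the $N$-stage values converge \cite{BK76} and the uniform value exists \cite{MN81}. Boros, Elbassioni, Gurvich and Makino \cite{BEGM15} used potential transformations to solve BWR-games with few random positions in pseudo-polynomial time. Their bounds have since been improved \cite{AGKS22,LXF26}, and the values of all finite stochastic games can now be approximated in polynomial time \cite{ACIT26}.

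Beyond finite games even the existence of the limit is in doubt. It can fail with compact action sets \cite{Vig13}, or when the players receive only public signals about the position \cite{Zil16}. Positive results for the latter model hold under a Doeblin condition \cite{CLSZ26}.

For stationary rewards known in advance, the $N$-stage value is a random product of Shapley operators. By the subadditive ergodic theorem, its largest and its smallest coordinates have asymptotic growth rates \cite{Vin97}. This settles the \emph{ergodic} games, those in which the two rates agree. The other coordinates were studied for max-plus maps \cite{Mer08}, and by Bousch and Mairesse \cite{BM06} for a class that contains the operators of games without random positions. Garnier and Ziliotto \cite{GZ23} treated deterministic games on a lattice with independent rewards. We know of no earlier result for all finite games with stationary rewards, even for BWR-games.

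\subsection{Main results}

As \cite{BEGM15} points out for the algorithmic problem, the top and bottom classes of a game are accessible, whereas the classes in between interact through the random positions. The same obstacle arises for the existence of the value under stationary rewards, and we remove it. Throughout, $\|\cdot\|$ is the maximum norm, and
\[
P=(3^n)!,\qquad q=P^3 .
\]

\begin{theorem}\label{t-main}
Consider a finite stochastic game in an ergodic environment, with transition probabilities that do not depend on the environment and with $\EE\|r\|<\infty$. There is a measurable $\mu:\Omega\to\RR^V$ such that, for a.e.\ $\omega$ and every $v$, the game has uniform value $\mu(\omega)(v)$ at $(v,\omega)$. Moreover, $Q^q\mu=\mu$ a.e. Hence $\mu$ takes at most $q$ values outside a null set, and it is a.e.\ constant if $Q^q$ is ergodic.
\end{theorem}

For a one-point space $\Omega$ this is the theorem of \cite{MN81}. For $r\in\RR^E$, define the \emph{Shapley operator} $T_r:\RR^V\to\RR^V$ by
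\[
T_r(y)(v)=\val\Big[r(v,i,l)+\sum_u p\big((v,i,l),u\big)\,y(u)\Big]_{i,l},
\]
where $\val$ is the value of a matrix game. Taking the future as the state of the environment gives a random version of the theorems of Bewley and Kohlberg \cite{BK76} and, for BWR-games, of Kohlberg \cite{Koh80}.

\begin{corollary}
Fix the transition probabilities. For every stationary ergodic sequence $r_0,r_1,\dots$ in $\RR^E$ with $\EE\|r_0\|<\infty$, the vector $\frac1N T_{r_0}\circ\dots\circ T_{r_{N-1}}(0)$ converges almost surely.
\end{corollary}

For BWR-games the canonical form survives. Given a bounded measurable \emph{potential} $x:\Omega\to\RR^V$, give the arc $(v,u)$ the transformed reward
\[
r_x(\omega)(v,u)=r(\omega)(v,u)+x(\omega)(v)-Qx(\omega)(u).
\]
Let $m_x(\omega)(v)$ be the maximum, minimum or mean of $r_x(\omega)$ over the arcs leaving $v$, according as $v$ is white, black or random. An arc that attains this maximum or minimum is \emph{locally optimal}.

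\begin{theorem}\label{t-can}
In the setting of Theorem~\ref{t-main}, let the game be a BWR-game and let $r$ be bounded. For every $\eps>0$ there is a bounded potential $x$ such that
\begin{itemize}
\item[(i)] $\mu=T_0(Q\mu)$ a.e.\ and $\EE\|m_x-\mu\|<\eps$;
\item[(ii)] for a.e.\ $\omega$, every locally optimal arc $(v,u)$ has $Q\mu(\omega)(u)=\mu(\omega)(v)$.
\end{itemize}
The pure stationary strategies that choose locally optimal arcs are $\eps$-optimal at $(v,\omega)$, for every $v$ and a.e.\ $\omega$.
\end{theorem}

The error in (i) cannot be dropped. Even for a single loop, an exact canonical form would force $r-\EE r$ to be of the form $Qx-x$.

Theorem~\ref{t-main} gives no rate of convergence. For bounded independent rewards known in advance, a much simpler concentration argument is available. In Section~\ref{s-iid} we use it to approximate the value in randomized polynomial time. We make no claim about transition probabilities that vary with the environment, or about private information.

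\subsection{Main ideas of the proof}

We cut time into blocks of length $L$ and compare two auxiliary games. In one of them \Max\ chooses the state of the environment at the start of each block; in the other \Min\ does. Whoever chooses pays a penalty for atypical states. The penalty has a small mean, so the two games bracket the true one. Up to a small error they are semialgebraic, so the method of Mertens and Neyman applies to them. The main task is to show that their discounted values are close for one $L$, \emph{uniformly} as the discount rate tends to $0$. We argue by contradiction, in three steps.

\begin{enumerate}
\item We look at a position where the two values differ most, apply a potential transformation that centres the game there, and pass to the limit. This follows the use of relaxed limits and perturbed test functions for viscosity solutions \cite{BP87,Eva89}.
\item Large gaps between potentials produce sets that a player can avoid leaving, as they produce contra-ergodic partitions in \cite{BEGM15}. We obtain one such set for each player. On their intersection the limit game is autonomous.
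\item This autonomous game has an ergodic subgame that attains its top rate. On that subgame all typical states of the environment give the same rate, so the choice of state is worth nothing, a contradiction.
\end{enumerate}

The environment may have periodic components of every order, which could resonate with the game. A dimension bound on the periods of nonexpansive maps rules this out, and it is the source of the number $q$.

\section{Preliminaries}

\subsection{Markov chains}\label{s-mc}

Write $\Sigma_Kf=\sum_{s<K}Q^sf$. By the ergodic theorem for Markov operators \cite{Kre85}, $\Sigma_Kf/K\to\EE f$ a.e.\ and in $L^1$ for every integrable $f$.

The sets $\Lambda$ with $Q^q1_\Lambda=1_\Lambda$ a.e.\ form a $\sigma$-algebra. For such a set, $\Sigma_q1_\Lambda$ is $Q$-invariant and hence equals $q\PP(\Lambda)$ a.e. So either $\PP(\Lambda)=0$ or $\PP(\Lambda)\ge1/q$, and there are at most $q$ atoms. Fix an atom $\Lambda$ and adjoin a clock. That is, pass to $\Omega\times\ZZ_q$, where the second coordinate increases by one at each step, with the invariant probability
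\[
\frac1q\sum_{t<q}\big(\PP(\cdot\,|\,\Lambda)\,Q^t\big)\otimes\delta_t .
\]
This does not change the game. The new chain is ergodic and has the following property.

\begin{itemize}
\item[(E)] $\Omega$ is the disjoint union of sets $\Omega_t$, $t\in\ZZ_q$. From every state in $\Omega_t$ the chain moves to $\Omega_{t+1}$. Every bounded $Q^q$-invariant function is a.e.\ constant on each $\Omega_t$.
\end{itemize}
Until the end of Section~\ref{s-non} we assume (E) and $\|r(\omega)\|\le1$ for all $\omega$, except where stated otherwise.

\begin{lemma}\label{l-sub}
Let $\tau_K:\Omega\to\RR$ be measurable, with $|\tau_K|\le CK$ and $\tau_{K+K'}\le\tau_K+Q^K\tau_{K'}$. Then $\tau_K\le\frac1m\Sigma_K\tau_m+3Cm$ everywhere, for all $K,m\ge1$. Moreover, $\tau_K/K$ converges in $L^1$ to $\rho=\inf_m\EE\tau_m/m$.
\end{lemma}
\proof
For $0\le i<m$, cut $[0,K)$ at the integers congruent to $i$ modulo $m$. The two end pieces contribute at most $Cm$ each, and at most one term $Q^s\tau_m$ with $s<K$ and $s\equiv i$ goes unused. So $\tau_K\le\sum_{s<K,\,s\equiv i}Q^s\tau_m+3Cm$. Averaging over $i$ gives the inequality. It implies $\limsup\tau_K/K\le\rho$ a.e. Since $\tau_K/K$ is bounded and has mean at least $\rho$, it converges to $\rho$ in $L^1$.
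\qed

Let $\cC$ be the smallest uniformly closed algebra of bounded functions on $\Omega$ that contains the coordinates of $r$ and the indicators of the sets $\Omega_t$, and is mapped into itself by $Q$. It is separable. By the Stone--Weierstrass theorem, it contains every continuous function of finitely many of its elements. We call a sequence $(\omega^j)$ of states \emph{typical} if
\[
\lim_{K\to\infty}\ \limsup_{j\to\infty}\Big|\frac1K\Sigma_Kg(\omega^j)-\EE g\Big|=0\qquad\text{for all }g\in\cC .
\]

\begin{lemma}\label{l-pen}
For every $\eps>0$ there are bounded measurable functions $c_1,c_2,\dots\ge0$ with $\EE c_L\le\eps$ and the following property. If $L_j\to\infty$ and, for some constant $C$, we have $\limsup_j\Sigma_Kc_{L_j}(\omega^j)\le CK$ for all $K$, then $(\omega^j)$ is typical.
\end{lemma}
\proof
Let $g_1,g_2,\dots$ be dense in $\cC$. Choose $K_l$ so that the function
\[
d_l=\max_{i\le l}\big|\Sigma_{K_l}g_i/K_l-\EE g_i\big|
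\]
has mean at most $4^{-l}$, and put $c_L=\eps\sum_{l\le L}2^ld_l$. For $i\le l\le L$ we have
\[
\Big|\frac1K\Sigma_Kg_i-\EE g_i\Big|\le\frac1K\Sigma_Kd_l+\frac{2K_l\sup|g_i|}{K}
\le\frac{\Sigma_Kc_L}{\eps2^lK}+\frac{2K_l\sup|g_i|}{K}.
\]
Evaluate this at $\omega^j$ with $L=L_j$, and let $j$, $K$ and $l$ tend to infinity in this order. The claim follows for each $g_i$, and by density for all of $\cC$.
\qed

\subsection{Shapley operators and infinite potentials}

A map $F:\RR^U\to\RR^V$ is \emph{topical} if it is monotone and commutes with the addition of constants. Such a map is nonexpansive. Each $T_r$ is topical and semialgebraic, and $\|T_ry-T_{r'}y\|\le\|r-r'\|$. We put $M=T_0$. For bounded measurable $f:\Omega\to\RR^V$, let
\[
\bT f(\omega)=T_{r(\omega)}\big(Qf(\omega)\big),\qquad \bT_\lambda f=\bT\big((1-\lambda)f\big).
\]
Vectors are identified with constant functions. By backward induction, $\bT^Nf$ is the value of the $N$-stage game with total reward and terminal payoff $f$, and both players have measurable optimal strategies in it. For a bounded \emph{scalar} function $g$, added to all coordinates,
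\begin{equation}\label{e-scalar}
\bT_\lambda(f+g)=\bT_\lambda f+(1-\lambda)Qg .
\end{equation}

A topical map extends to $[-\infty,\infty)^U$ by $F(y)=\lim_{H\to\infty}F(\max(y,-H))$. The extension is monotone, commutes with constants, and is continuous along decreasing sequences (see \cite{BNS03}). The \emph{support} of $y$ is the set of its finite coordinates. For $X\subseteq U$, let $0_X$ be $0$ on $X$ and $-\infty$ elsewhere, and let $F^-(X)$ be the support of $F(0_X)$. If $y$ has support $X$, then $F(y)$ has support $F^-(X)$. We define $F^+(X)$ in the same way, with $+\infty$ in place of $-\infty$.

Informally, $F^-(X)$ is the set of positions from which \Max\ can force the next position into $X$ at bounded cost, and $F^+(X)$ is the same for \Min. Similar set maps are used in \cite{AGH15}. Both maps are monotone and send $\emptyset$ to $\emptyset$. They are unchanged if $F$ is altered by a bounded amount. There is a constant $C$ such that, for all $y\in[-\infty,\infty)^U$,
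\begin{equation}\label{e-force}
\begin{aligned}
F(y)(v)&\ge\min\nolimits_Xy-C&&\text{if }v\in F^-(X),\\
F(y)(v)&\le\max\nolimits_Yy+C&&\text{if }v\in F^+(Y).
\end{aligned}
\end{equation}
Taking for $y$ a large multiple of the indicator of $X$, we see that
\begin{equation}\label{e-meet}
F^-(X)\cap F^+(Y)\ne\emptyset\quad\Longrightarrow\quad X\cap Y\ne\emptyset .
\end{equation}

\subsection{Periodicity}

For maps $\alpha_t$, $t\in\ZZ_q$, write $\alpha_t^{[m]}=\alpha_t\circ\dots\circ\alpha_{t+m-1}$.

\begin{lemma}\label{l-sets}
Let $\alpha_t:2^{S_{t+1}}\to2^{S_t}$ be monotone, where $S_t\subseteq V$. Suppose that $S_t$ and $\alpha_t$ have period $d$ in $t$, and that $dP$ divides $q$. Then $\alpha_t^{[q]}=\alpha_t^{[dP]}$, and this map is idempotent. If $A_t\subseteq\alpha_t(A_{t+1})$ for all $t\in\ZZ_q$, then the sets $\bar A_t=\alpha_t^{[q]}(A_t)$ satisfy
\[
A_t\subseteq\bar A_t=\alpha_t(\bar A_{t+1})\qquad\text{and}\qquad\bar A_{t+dP}=\bar A_t .
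\]
\end{lemma}
\proof
The map $\alpha_t^{[d]}$ acts on a set with at most $2^n$ elements, so its $P$th power is idempotent. This gives the first statement. Iterating the hypothesis gives $A_t\subseteq\bar A_t$. Next,
\[
\bar A_t\subseteq\alpha_t^{[q+1]}(A_{t+1})=\alpha_t(\bar A_{t+1})\subseteq\dots\subseteq\alpha_t^{[q]}(\bar A_t)=\bar A_t,
\]
so all these inclusions are equalities. Finally, $\bar A_t=\alpha_t^{[dP]}(\bar A_{t+dP})$, and $\bar A_{t+dP}$ lies in the image of this idempotent map.
\qed

We use the following theorem of Lemmens and Scheutzow \cite{LS05}. A periodic point of a $\|\cdot\|$-nonexpansive self-map of any subset of $\RR^n$ has period at most $\max_k2^k\binom nk$. This number is at most $3^n$, so the period divides $P$.

\begin{lemma}\label{l-per}
There is a constant $C_n$ such that, if $z_t\in\RR^V$ and $\|z_t-Mz_{t+1}\|\le a$ for all $t\in\ZZ_q$, then $\|z_{t+P}-z_t\|\le C_na$ for all $t$.
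\end{lemma}
\proof
On tuples $z=(z_t)_{t\in\ZZ_q}$, consider
\[
f(z)=\max_{s,t}\big(\|z_s-z_t\|-\|z_{s+1}-z_{t+1}\|\big),\qquad g(z)=\max_t\|z_{t+P}-z_t\| .
\]
Both functions are nonnegative, piecewise linear and positively homogeneous. If $f(z)=0$, then $z_{t+1}\mapsto z_t$ is a well-defined nonexpansive map of the set $\{z_t\}$, so $g(z)=0$ by the quoted theorem. Split the space into finitely many pointed polyhedral cones on which $f$ and $g$ are linear. Comparing them on the extreme rays gives $g\le Cf$, with $C$ depending only on $n$. Under the hypothesis of the lemma, $f(z)\le2a$.
\qed

\section{Ergodic subgames}

The limit games of Section~\ref{s-non} need not be finite stochastic games, so we work with operators. A \emph{system} $Z$ consists of nonempty sets $S_t\subseteq V$ and topical maps
\[
Z_t(r,\cdot):\RR^{S_{t+1}}\to\RR^{S_t},\qquad t\in\ZZ_q,\quad r\in[-1,1]^E,
\]
with $\|Z_t(r,y)-Z_t(r',y)\|\le\|r-r'\|$. The set maps $Z_t^\pm$ of $Z_t(r,\cdot)$ therefore do not depend on $r$. For $\omega\in\Omega_t$, put $\bZ f(\omega)=Z_t(r(\omega),Qf(\omega))$. This operator is monotone and satisfies \eqref{e-scalar} with $\lambda=0$. The same holds on functions that are bounded above and may take the value $-\infty$.

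Let $\tau_K^+$ and $\tau_K^-$ be the largest and the smallest coordinate of $\bZ^K0$. These functions belong to $\cC$, and Lemma~\ref{l-sub} applies to $\tau^+_K$ and to $-\tau^-_K$. So $\tau_K^\pm/K$ converge in $L^1$ to constants $\rho^\pm(Z)$, the \emph{top} and \emph{bottom rates}. The system is \emph{ergodic} if they agree. By the pointwise inequality in Lemma~\ref{l-sub}, every typical sequence satisfies
\begin{equation}\label{e-typ}
\limsup_K\limsup_j\frac{\tau_K^+(\omega^j)}K\le\rho^+(Z),\qquad
\liminf_K\liminf_j\frac{\tau_K^-(\omega^j)}K\ge\rho^-(Z).
\end{equation}

A family $X$ of nonempty sets $X_t\subseteq S_t$ is \emph{closed} if $X_t=Z_t^-(X_{t+1})$ for all $t$. Setting the coordinates outside $X$ to $-\infty$ then defines a system $Z[X]$ on $X$. Its $K$th iterate at $0$ is the finite part of $\bZ^K0_X$, where $0_X$ equals $0_{X_t}$ on $\Omega_t$. In particular, it is at most $\bZ^K0$.

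The next proposition finds the top class. It is an analogue of the existence of easy initial states in finite games \cite{TV86}, and its first claim is a maximal ergodic inequality.

\begin{proposition}\label{p-top}
If $S_t$ and $Z_t$ have period $P^2$ in $t$, then there is a closed family $X$ with $\rho^-(Z[X])=\rho^+(Z)$.
\end{proposition}
\proof
We always have $\rho^-(Z[X])\le\rho^+(Z)$, and there are finitely many families. So it suffices to fix $\rho<\rho^+(Z)$ and find $X$ with $\rho^-(Z[X])\ge\rho$. Define
\[
h_0=0,\qquad h_{k+1}=\min(0,\ \bZ h_k-\rho).
\]
This sequence decreases to a function $h$ with coordinates in $[-\infty,0]$. By monotone convergence, $h\le\bZ h-\rho$. Let $Y(\omega)$ be the support of $h(\omega)$.

\begin{Claim}\label{c1}
$Y(\omega)\ne\emptyset$ with positive probability.
\end{Claim}
\proof
Fix $m\ge1$. Let $D_m$ be the set of states at which some coordinate of $h_m$ is $0$, and let $C=\sup_\omega\|\bZ0(\omega)\|+|\rho|$. Put
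\[
g_N=\bZ^N0-N\rho,\qquad G_N=C(\Sigma_N1_{D_m}+m).
\]
Note that $QG_N=G_{N+1}-C1_{D_m}$. We prove $g_N\le G_N$ by induction on $N$. This is clear for $N\le m$, so let $N>m$.

The inequality $g_{N-m+k}\le h_k+G_{N-m+k}$ holds for $k=0$. If it holds for some $k<m$, then
\begin{equation}\label{e-max}
g_{N-m+k+1}\le\bZ h_k-\rho-C1_{D_m}+G_{N-m+k+1}.
\end{equation}
When $k+1<m$, this and the induction hypothesis give the inequality for $k+1$. So \eqref{e-max} holds for $k=m-1$. On $D_m$ we have $\bZ h_{m-1}-\rho\le C$. Off $D_m$ we have $\bZ h_{m-1}-\rho=h_m<0$. Hence $g_N\le G_N$.

Take the largest coordinate, integrate, and divide by $N$. In the limit, $\rho^+(Z)-\rho\le C\,\PP(D_m)$. The sets $D_m$ decrease, so their intersection has positive probability. On it, some coordinate of $h$ is $0$.
\qed

\begin{Claim}\label{c2}
There is a closed family $X$ such that, for a.e.\ $\omega\in\Omega_t$, we have $Y(\omega)\subseteq X_t=\zeta_t^{[q]}(Y(\omega))$, where $\zeta_t=Z_t^-$.
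\end{Claim}
\proof
Run the stationary chain from $\omega_0\in\Omega_t$. Almost surely, the support of $Qh(\omega_0)$ is contained in $Y(\omega_1)$. So $h\le\bZ h-\rho$ gives $Y(\omega_0)\subseteq\zeta_t(Y(\omega_1))$, and likewise at later steps. For $\omega\in\Omega_s$, put $\bar Y(\omega)=\zeta_s^{[q]}(Y(\omega))$. The map $\zeta_t^{[q]}$ is idempotent by Lemma~\ref{l-sets}. Hence, almost surely,
\[
\bar Y(\omega_0)\subseteq\zeta_t(\bar Y(\omega_1))\subseteq\dots\subseteq\zeta_t^{[q]}(\bar Y(\omega_q))=\bar Y(\omega_q).
\]
The two ends have the same law, so all the inclusions are equalities. By (E), $\bar Y$ is a.e.\ equal to a constant set $X_t$ on $\Omega_t$, and $X_t=\zeta_t(X_{t+1})$. Also $Y(\omega_0)\subseteq\bar Y(\omega_q)=X_t$. By Claim~\ref{c1}, some $X_t$ is nonempty. Since $\zeta_t(\emptyset)=\emptyset$, they all are.
\qed

Claim~\ref{c2} gives $h\le0_X$ a.e., and therefore
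\begin{equation}\label{e-h}
\bZ^K0_X\ge\bZ^Kh\ge h+K\rho\qquad\text{a.e.}
\end{equation}
Choose a set $Y_0$ such that the event $D=\{\omega\in\Omega_0: Y(\omega)=Y_0\}$ has conditional probability $\theta>0$ given $\Omega_0$. Then $Y_0\subseteq X_0=\zeta_0^{[q]}(Y_0)$. On $\Omega_0$, let $\ell_K$ and $m_K$ be the minima of $\bZ^K0_X$ over $Y_0$ and over $X_0$, respectively.

We have $\bZ^K0_X\ge\ell_K+0_{Y_0}$ on $\Omega_0$. Applying $\bZ^q$ gives
\[
m_{K+q}\ge Q^q\ell_K-C,
\]
with $C$ independent of $K$. Now $\ell_K\ge m_K$, and $m_K/K\to\rho^-(Z[X])$ in $L^1$. By \eqref{e-h}, $\liminf\ell_K/K\ge\rho$ a.e.\ on $D$. Integrating over $\Omega_0$ and using Fatou's lemma, we get
\[
\rho^-(Z[X])\ge\theta\rho+(1-\theta)\rho^-(Z[X]).
\]
Thus $\rho^-(Z[X])\ge\rho$.
\qed

\section{Non-ergodic games}\label{s-non}

\subsection{Two extreme games}

Fix $\eps\in(0,1]$ and the functions $c_L$ of Lemma~\ref{l-pen}. For a multiple $L$ of $q$, write $\Pi_K=\Sigma_Kc_L$. The mean of $\Pi_L$ on each $\Omega_t$ is at most $\eps L$. For $0<\lambda<1$, let $\overline y,\underline y\in\RR^V$ be the solutions of
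\begin{equation}\label{e-ext}
\overline y=\sup_{\omega\in\Omega_0}\big[\bT_\lambda^L\overline y(\omega)-\Pi_L(\omega)\big],\qquad
\underline y=\inf_{\omega\in\Omega_0}\big[\bT_\lambda^L\underline y(\omega)+\Pi_L(\omega)\big],
\end{equation}
where suprema and infima are taken in each coordinate. The right-hand sides are contractions with factor $(1-\lambda)^L$, and they send $0$ to vectors of norm at most $2L$. So the solutions exist, and their norms are at most $4/\lambda$ when $\lambda L\le1$.

\begin{proposition}\label{p-comp}
There is a multiple $L$ of $q$ such that $\lambda(\overline y-\underline y)\le3\eps$ in every coordinate, for all sufficiently small $\lambda$.
\end{proposition}

The proof occupies the next two subsections. Suppose that the proposition is false. Then the inequality fails along some sequences $L=L_j\to\infty$ and $\lambda=\lambda_j$ with $\lambda_jL_j\le1$. We often omit the index $j$. The letter $C$ denotes constants that depend neither on $j$ nor on the horizon $K$ used below.

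\subsection{Potential transformation and the limit system}

Put $\psi(s)=\eps\min\big(s,\sqrt L\,(L-s)\big)$ for $0\le s\le L$. This function vanishes at both ends and increases by at most $\eps$ per step. Its steep final descent will keep the extremal times away from the end of a block. On $\Omega_s$, define
\[
x_s=\bT_\lambda^{L-s}\overline y-\Pi_{L-s}-\psi(s),\qquad
x'_s=\bT_\lambda^{L-s}\underline y+\Pi_{L-s}+\psi(s).
\]
For $t\in\ZZ_q$, let $u_t$ be the supremum of $x_s(\omega)$, and $u'_t$ the infimum of $x'_s(\omega)$, over all $\omega\in\Omega_t$ and all $0\le s<L$ with $s\equiv t$. We regard $q$-periodic sequences such as $u$ as functions on $\Omega$ that are constant on each $\Omega_t$.

By \eqref{e-ext}, $u_0\ge\overline y=x_L$ and $u_0'\le\underline y=x'_L$. Thus $x_s\le u$ and $x'_s\ge u'$ on $\Omega_s$ for all $s\le L$. Each $\Omega_t$ contains a state with $\Pi_L\le\eps L$, so $\|u_t\|,\|u_t'\|\le C/\lambda$. Apply $\bT_\lambda^K$ to the inequalities $x_{s+K}\le u$ and $x'_{s+K}\ge u'$, and use \eqref{e-scalar} together with $\Pi,\psi\ge0$. For $s+K\le L$ we obtain, on $\Omega_s$,
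\begin{align}
x_s&\le\bT_\lambda^Ku-\Pi_K+\psi(s+K)-\psi(s),\label{e-up}\\
x'_s&\ge\bT_\lambda^Ku'+\Pi_K-\psi(s+K)+\psi(s).\label{e-low}
\end{align}
The case $K=1$ gives
\begin{equation}\label{e-one}
u_t\le Mu_{t+1}+C,\qquad u'_t\ge Mu'_{t+1}-C .
\end{equation}
Let $\Delta=\max_{t,v}(u_t-u'_t)(v)$. By assumption, $3\eps<\lambda\Delta\le C$.

\begin{Claim}\label{c3}
There is a sequence $(z_t)_{t\in\ZZ_q}$ in $\RR^V$, of period $P$, with
\[
\|z_t-Mz_{t+1}\|\le C,\qquad u_t-\Delta-C\le z_t\le u_t'+C .
\]
\end{Claim}
\proof
Consider the nonempty box of tuples with $u_t-\Delta\le z_t\le u'_t$. Replace each $z_t$ by the coordinatewise projection of $Mz_{t+1}$ onto $[u_t-\Delta,u'_t]$. This map has a fixed point, by Brouwer's theorem. By \eqref{e-one} and monotonicity, the projection moves each coordinate by at most $C$. So the fixed point satisfies $\|z_t-Mz_{t+1}\|\le C$. By Lemma~\ref{l-per}, it is within a bounded distance of the $P$-periodic extension of $z_0,\dots,z_{P-1}$. This extension is the required sequence.
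\qed

We transform the game by the potential $-z$. Put
\[
F_t^j(r,y)=T_r\big((1-\lambda)(z_{t+1}+y)\big)-z_t,\qquad a^j=u-\Delta-z,\qquad b^j=u'-z,
\]
and let $\bF_jf(\omega)=F^j_t(r(\omega),Qf(\omega))$ on $\Omega_t$. Then
\[
\bT_\lambda(z+f)=z+\bF_jf,\qquad a^j\le C,\qquad b^j\ge-C .
\]
The maps $F_t^j$ are monotone in $y$ and $1$-Lipschitz in each argument. They are uniformly bounded at $(0,0)$, because $\lambda\|z_t\|\le C$. Using the Arzel\`a--Ascoli theorem, we pass to a subsequence along which:
\begin{itemize}
\item $F^j_t\to F_t$ locally uniformly, where $F$ is a system on $V$ of period $P$;
\item $a^j_t\to a_t\in[-\infty,C]^V$ and $b^j_t\to b_t\in[-C,\infty]^V$;
\item $\lambda\Delta\to\gamma\ge3\eps$, and $\Delta$ is attained at a fixed pair $(t^*,v^*)$.
\end{itemize}

Let $A_t$ and $B_t$ be the sets of finite coordinates of $a_t$ and $b_t$. At $(t^*,v^*)$ we have $a^j=b^j$, so $v^*\in A_{t^*}\cap B_{t^*}$. By \eqref{e-one},
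\[
a_t^j\le F_t^j(0,a^j_{t+1})+C,\qquad b_t^j\ge F_t^j(0,b^j_{t+1})-C .
\]
Hence $A_t\subseteq\alpha_t(A_{t+1})$ and $B_t\subseteq\beta_t(B_{t+1})$, where $\alpha_t=F_t^-$ and $\beta_t=F_t^+$. Lemma~\ref{l-sets} enlarges these sets to families $\bar A$ and $\bar B$, of period $P^2$, with
\[
\bar A_t=\alpha_t(\bar A_{t+1}),\qquad\bar B_t=\beta_t(\bar B_{t+1}).
\]
Put $S_t=\bar A_t\cap\bar B_t$. Since $S_{t^*}\neq\emptyset$, all the sets $S_t$ are nonempty by \eqref{e-meet}.

For $y\in\RR^{S_{t+1}}$, let $\langle y,H,H'\rangle$ be the vector that equals $y$ on $S_{t+1}$, equals $H$ on $\bar A_{t+1}\setminus\bar B_{t+1}$, and equals $H'$ outside $\bar A_{t+1}$. Define
\begin{equation}\label{e-Z}
Z_t(r,y)(v)=\lim_{H\to\infty}F_t\big(r,\langle y,H,-\infty\rangle\big)(v),\qquad v\in S_t .
\end{equation}
The limit is increasing. It is finite by \eqref{e-force}, because $v\in\alpha_t(\bar A_{t+1})\cap\beta_t(\bar B_{t+1})$. So $Z$ is a system of period $P^2$. The finite limits here, as $H'\to-\infty$ and as $H\to\infty$, are limits of $1$-Lipschitz functions of $(r,y)$. They are therefore uniform on compact sets.

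\begin{Claim}\label{c4}
For each fixed $K$, uniformly in $\omega\in\Omega_t$ and on the coordinates in $S_t$,
\[
\bF_j^Ka^j\le\bZ^K0+C+o(1),\qquad\bF_j^Kb^j\ge\bZ^K0-C-o(1)\qquad(j\to\infty).
\]
\end{Claim}
\proof
All bounds and limits in this proof are uniform in $\omega$. Suppose that functions $f^j$ are bounded above, tend to $-\infty$ outside $\bar A$, and satisfy $f^j\le f+o(1)$ on $S$ for a bounded function $f$. For a sufficiently large $H$ and any real $H'$,
\[
\bF_jf^j\le F_t\big(r,\langle Qf,H,H'\rangle\big)+o(1).
\]
As $H'\to-\infty$, the first term on the right tends to $-\infty$ outside $\bar A_t$. On $S_t$ it tends to a limit that is at most $\bZ f$. So the functions $\bF_jf^j$ have the same three properties, with $\bZ f$ in place of $f$. Starting from $f^j=a^j$ and $f=C$ gives the first inequality.

Now suppose that the $f^j$ are bounded below, tend to $+\infty$ outside $\bar B$, and satisfy $f^j\ge f-o(1)$ on $S$. Then $\bF_jf^j$ is bounded below and tends to $+\infty$ outside $\beta_t(\bar B_{t+1})=\bar B_t$. On $S_t$ we have, for every $H$,
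\[
\bF_jf^j\ge F_t\big(r,\langle Qf,H,-\infty\rangle\big)-o(1).
\]
Letting $H\to\infty$ gives $\bF_jf^j\ge\bZ f-o(1)$. Starting from $f^j=b^j$ and $f=-C$ gives the second inequality.
\qed

\subsection{Proof of Proposition~\ref{p-comp}}

We bound the top rate of $Z$ from both sides.

\begin{Claim}\label{c5}
$\rho^+(Z)\ge\gamma-\eps$.
\end{Claim}
\proof
Choose $s=s_j<L$ with $s\equiv t^*$, and $\omega^j\in\Omega_{t^*}$, such that $x_s(\omega^j)(v^*)\ge u_{t^*}(v^*)-1$. Substitute $u=z+a^j+\Delta$ in \eqref{e-up}. As $a^j_{t^*}(v^*)$ is bounded, we get, for $1\le K\le L-s$,
\begin{equation}\label{e-high}
\big(1-(1-\lambda)^K\big)\Delta+\Pi_K(\omega^j)\le\bF_j^Ka^j(\omega^j)(v^*)+\psi(s+K)-\psi(s)+C .
\end{equation}
Both terms on the left are nonnegative, and $\bF_j^Ka^j\le CK$.

Suppose that $L-s$ stays bounded along a subsequence, and take $K=L-s$. For large $j$ we have $\psi(L)-\psi(s)=-\eps\sqrt L\,K$, which tends to $-\infty$. This contradicts \eqref{e-high}. So $L-s\to\infty$, and \eqref{e-high} holds for each fixed $K$ once $j$ is large.

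Since $\psi(s+K)-\psi(s)\le\eps K$, it follows that $\Pi_K(\omega^j)\le CK$. By Lemma~\ref{l-pen}, $(\omega^j)$ is typical. The first term of \eqref{e-high} tends to $\gamma K$, so Claim~\ref{c4} gives
\[
\liminf_j\bZ^K0(\omega^j)(v^*)\ge(\gamma-\eps)K-C .
\]
Now apply \eqref{e-typ}.
\qed

By Proposition~\ref{p-top}, there is a closed family $X$ of $Z$ with $\rho^-(Z[X])=\rho^+(Z)$. It lies in the enlarged family $\bar B$. We need a position of $X$ in the original family $B$.

\begin{Claim}\label{c6}
$X_0\cap B_0\ne\emptyset$.
\end{Claim}
\proof
For $0\le t\le q$, put $Y_t=\beta_t^{[q-t]}(B_0)$. Then $Y_t\subseteq\bar B_t$, $Y_q=B_0$, and $Y_0=\bar B_0\supseteq X_0$. So it suffices to show that $X_{t+1}$ meets $Y_{t+1}$ whenever there is a position $v\in X_t\cap Y_t$.

Suppose that these two sets are disjoint. Let $y$ be $0$ on $X_{t+1}$ and $-G$ on the rest of $S_{t+1}$. Since $v\in Z_t^-(X_{t+1})$, the number $Z_t(0,y)(v)$ is bounded below as $G\to\infty$. On the other hand, $\langle y,H,-\infty\rangle\le-G$ on $Y_{t+1}$ for every $H$, and $v\in\beta_t(Y_{t+1})$. By \eqref{e-force} and \eqref{e-Z}, $Z_t(0,y)(v)\le C-G$. This is a contradiction.
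\qed

\begin{Claim}\label{c7}
$\rho^+(Z)\le\eps$.
\end{Claim}
\proof
Take $v\in X_0\cap B_0$. Choose $s=s_j<L$ with $s\equiv0$, and $\omega^j\in\Omega_0$, such that $x'_s(\omega^j)(v)\le u'_0(v)+1$. As $b^j_0(v)$ is bounded, \eqref{e-low} gives, for $1\le K\le L-s$,
\[
\bF_j^Kb^j(\omega^j)(v)+\Pi_K(\omega^j)\le\psi(s+K)-\psi(s)+C .
\]
We have $\bF_j^Kb^j\ge-CK$. As in Claim~\ref{c5}, it follows that $L-s\to\infty$ and that $(\omega^j)$ is typical. By Claim~\ref{c4},
\[
\limsup_j\bZ^K0(\omega^j)(v)\le\eps K+C .
\]
Since $v\in X_0$, the number $\bZ^K0(\omega^j)(v)$ is at least $\tau_K^-(\omega^j)$ for the system $Z[X]$. By \eqref{e-typ}, $\rho^-(Z[X])\le\eps$.
\qed

Claims \ref{c5} and \ref{c7} give $\gamma\le2\eps$, whereas $\gamma\ge3\eps$. This proves Proposition~\ref{p-comp}.
\qed

\subsection{Construction of the strategies}

\begin{lemma}\label{l-net}
For all $L\ge0$ and $\eta>0$ there are finitely many semialgebraic topical maps $H_k:\RR^V\to\RR^V$ and a measurable map $\omega\mapsto k(\omega)$ such that
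\[
\|\bT^Ly(\omega)-H_{k(\omega)}(y)\|\le\eta\qquad\text{for all }\omega\in\Omega\text{ and all }y\in\RR^V .
\]
\end{lemma}
\proof
We use induction on $L$, with the additional property that $\|H_k(y)-M^Ly\|\le L$ for all $y$. For $L=0$, take the identity. Given the maps for $L$ and $\eta/2$, let $\pi_k(\omega)$ be the probability that the state following $\omega$ has index $k$. Then $\bT^{L+1}y(\omega)$ is within $\eta/2$ of
\[
T_{r(\omega)}\Big(\sum_k\pi_k(\omega)H_k(y)\Big).
\]
Replacing $(r,\pi)$ by $(r',\pi')$, where $\pi'$ is again a probability vector, changes this by at most $\|r-r'\|+L\sum_k|\pi_k-\pi_k'|$. The bound is uniform in $y$, because every $H_k$ is within $L$ of the same map $M^L$. Rounding $r(\omega)$ and $\pi(\omega)$ to finite nets of the cube and of the simplex gives the maps for $L+1$.
\qed

The following lemma is the argument of Mertens and Neyman \cite{MN81}. We include the proof because we need it for an inequality in place of Shapley's equation.

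\begin{lemma}\label{l-mn}
Let $\delta\mapsto w_\delta\in\RR^V$ be bounded and semialgebraic on $(0,1)$, with limit $w_0$ at $0$. Let a play be divided into rounds. Round $k$ starts at a position $v_k$ and yields a uniformly bounded score $g_k$, which \Max\ knows at the end of the round. Suppose that in every round, for any $\delta$ of his choice, \Max\ can ensure
\[
\EE\big[\delta g_k+(1-\delta)w_\delta(v_{k+1})\mid\text{\rm past}\big]\ge w_\delta(v_k).
\]
Then for every $\eta>0$ he has a strategy for which $\frac1N\sum_{k<N}\EE g_k\ge w_0(v_0)-6\eta$ against all strategies of \Min, for all $N$ beyond a fixed $N_0$.
\end{lemma}
\proof
By the Puiseux expansion, there is $\kappa\in(0,1)$ with $\|dw_\delta/d\delta\|\le\delta^{\kappa-1}$ for small $\delta$. Put $\delta(s)=s^{-1-\kappa}$. Then $\|\frac d{ds}w_{\delta(s)}\|\le2s^{-\kappa^2}\delta(s)$ for large $s$. Fix a large $s_0$. In round $k$, \Max\ uses $\delta_k=\delta(s_k)$. Writing $w^k=w_{\delta_k}$, he then sets
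\[
s_{k+1}=\max\big(s_0,\ s_k+g_k-w^k(v_{k+1})+3\eta\big).
\]
The increments of $s_k$ are bounded. Put $\varphi(s)=s^{-\kappa}/\kappa$, so that $\varphi'=-\delta$. If $s_0$ is large enough, then $\delta_k\le1$ and
\[
\|w^{k+1}-w^k\|\le\eta\delta_k,\qquad\varphi(s_k)-\varphi(s_{k+1})\ge\delta_k(s_{k+1}-s_k)-\eta\delta_k .
\]
Therefore $W_k=w^k(v_k)-\varphi(s_k)$ satisfies
\[
W_{k+1}-W_k\ge\delta_kg_k+(1-\delta_k)w^k(v_{k+1})-w^k(v_k)+\eta\delta_k .
\]
So $W_k$ is a bounded submartingale, and $\EE\sum_k\delta_k$ is bounded by a constant. Hence so is the expected number of rounds with $s_k=s_0$. Summing the increments of $s_k$ gives
\[
\sum_{k<N}\EE g_k\ge\sum_{k<N}\EE w^k(v_{k+1})-3\eta N-O(1).
\]
Finally, $\EE w^k(v_{k+1})\ge\EE W_{k+1}-\eta\ge W_0-\eta\ge w_0(v_0)-2\eta$ when $s_0$ is large.
\qed

\noindent{\bf Proof of Theorem~\ref{t-main}.}
First assume (E), $\|r\|\le1$ and $\omega_0\in\Omega_0$. Fix $\eps\in(0,1]$, and take $L$ from Proposition~\ref{p-comp}. By Lemma~\ref{l-net}, the maps
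\[
y\mapsto\sup_{\omega\in\Omega_0}\big[\bT^Ly(\omega)-\Pi_L(\omega)\big],\qquad
y\mapsto\inf_{\omega\in\Omega_0}\big[\bT^Ly(\omega)+\Pi_L(\omega)\big]
\]
are uniformly within $\eps$ of semialgebraic topical maps $H^+$ and $H^-$. These are, respectively, a maximum and a minimum of finitely many maps of the form $H_k+\text{constant}$. Let $y^\pm_\delta$ be the fixed point of $y\mapsto H^\pm((1-\delta)y)$. The functions $w^\pm_\delta=\delta y^\pm_\delta/L$ are bounded and semialgebraic, so they have limits $w_0^\pm$ at $0$.

Let $\delta=1-(1-\lambda)^L$. The vector $\bT_\lambda^Ly$ is the value of the $L$-stage game in which the reward at time $s$ has weight $(1-\lambda)^s$ and the terminal payoff is $(1-\delta)y$. So it is within $\lambda L^2$ of $\bT^L((1-\delta)y)$. By the contraction property,
\[
\|y^+_\delta-\overline y\|,\ \|y^-_\delta-\underline y\|\le(\eps+\lambda L^2)/\delta .
\]
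As $\delta/(\lambda L)\to1$, Proposition~\ref{p-comp} yields $w_0^+\le w_0^-+5\eps$.

Divide the play into rounds of $L$ stages, and let $G$ be the total reward of a round that starts at $(v,\omega)$ and ends at $v'$. Suppose that \Max\ plays optimally for the terminal payoff $(1-\delta)y_\delta^-$. Then
\[
\EE\big[G+(1-\delta)y^-_\delta(v')\big]\ge y_\delta^-(v)-\eps-\Pi_L(\omega).
\]
Thus Lemma~\ref{l-mn} applies to $w^-_\delta$ with the score $g=(G+\Pi_L(\omega)+\eps)/L$. Over $N$ rounds, the expected average of $\Pi_L/L$ is $\Sigma_{NL}c_L(\omega_0)/(NL)$, whatever the players do. For a.e.\ $\omega_0$, this tends to $\EE c_L\le\eps$. An incomplete last round has a negligible effect. Hence \Max\ guarantees $w_0^-(v_0)-4\eps$. By symmetry, \Min\ guarantees $w_0^+(v_0)+4\eps$, which is at most $w_0^-(v_0)+9\eps$.

Let $\eps$ tend to $0$ along a sequence. What \Max\ guarantees never exceeds what \Min\ guarantees, so the vectors $w_0^-$ form a Cauchy sequence. Their limit is the uniform value for a.e.\ $\omega_0\in\Omega_0$.

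We now drop (E). Applying the above to each atom $\Lambda$ of Section~\ref{s-mc}, and rescaling, proves the theorem for bounded $r$. The value is constant on each atom, so $Q^q\mu=\mu$.

Finally, let $r$ be integrable, and let $r^R$ be its coordinatewise truncation to $[-R,R]$, for integers $R$. Under any strategies, the $N$-stage payoffs for $r$ and $r^R$ differ by at most $\frac1N\Sigma_N\|r-r^R\|(\omega_0)$. For a.e.\ $\omega_0$, this tends to $\EE\|r-r^R\|$, which tends to $0$ as $R\to\infty$. So the values for $r^R$ converge on each atom, and their limit is the uniform value for $r$.
\qed

\section{Canonical forms and approximation}

We now return to the original environment, without assumption (E).

\subsection{Proof of Theorem~\ref{t-can}}

Write $\|f\|_1=\EE\|f\|$. The operator $\bT$ is nonexpansive in this norm, because $\PP$ is invariant. By Theorem~\ref{t-main} and bounded convergence, $\|\bT^N0-N\mu\|_1=o(N)$. Dividing the identity $\bT^{N+1}0=\bT(\bT^N0)$ by $N$ gives $\mu=M(Q\mu)$ a.e. From now on we ignore null sets.

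Call an arc $(v,u)$ leaving a white or black position \emph{conserving} at $\omega$ if $Q\mu(\omega)(u)=\mu(\omega)(v)$. Every such position has a conserving arc. Let $\hat\bT$ be the operator of the game in which the players may use only conserving arcs. Then $\hat\bT(f+a\mu)=\hat\bT f+a\mu$ for all real $a$.

Both $\mu$ and $Q\mu$ are $Q^q$-invariant, so they take finitely many values. Thus a non-conserving arc loses at least a fixed positive amount of $\mu$ for the owner of the position. Consequently there is a constant $c$ such that
\begin{equation}\label{e-hat}
\bT(\theta\mu+f)=\theta\mu+\hat\bT f\qquad\text{whenever }\theta\ge c\,(1+\sup\nolimits_\omega\|f(\omega)\|),
\end{equation}
and only conserving arcs attain the maxima and minima on the left.

Put $\bU f=\hat\bT f-\mu$. For a suitable integer $\theta=O(N)$, iterating \eqref{e-hat} gives $\bU^N0=\bT^N(\theta\mu)-(\theta+N)\mu$. Therefore
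\[
\|\bU^N0\|_1\le\|\theta\mu-\bT^\theta0\|_1+\|\bT^{\theta+N}0-(\theta+N)\mu\|_1=o(N).
\]

Let $f$ be the bounded solution of $f=\bU((1-\lambda)f)$. As $\bU$ is nonexpansive for $\|\cdot\|_1$,
\[
\|f-\bU^{m+1}0\|_1\le(1-\lambda)\|f-\bU^m0\|_1+\lambda\|\bU^m0\|_1 .
\]
Iterating this $N=\lceil1/\lambda\rceil$ times gives
\[
(1-e^{-1})\|f\|_1\le2\max_{m\le N}\|\bU^m0\|_1=o(1/\lambda).
\]
So $\|\bU f-f\|_1\le\lambda\|f\|_1<\eps$ for small $\lambda$. Take $x=-(\theta\mu+f)$, with $\theta$ as in \eqref{e-hat}. Then $m_x=\bT(-x)+x=\mu+\bU f-f$, and (i) and (ii) follow.

Let \Max\ choose locally optimal arcs. By (i) and (ii), $\mu(\omega_t)(v_t)$ is a submartingale. The expected transformed reward at time $t$, given the past, is at least $m_x(\omega_t)(v_t)$. The potentials telescope in expectation. Hence, against any strategy of \Min,
\[
\gamma_N\ge\mu(\omega_0)(v_0)-\frac1N\Sigma_N\|m_x-\mu\|(\omega_0)-\frac2N\sup_\omega\|x(\omega)\| .
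\]
For a.e.\ $\omega_0$, the right-hand side exceeds $\mu(\omega_0)(v_0)-\eps$ for all large $N$. The argument for \Min\ is symmetric.
\qed

\subsection{Independent rewards}\label{s-iid}

Let the reward vectors $r_0,r_1,\dots$ be independent, identically distributed, bounded in norm by $R$, and known in advance. Then $\mu$ is a constant vector. Let $W=(r_0,\dots,r_{L-1})$, and let $\mu_W$ be the value of the game in which the word $W$ is repeated forever. This is a finite game with $nL$ positions. The following estimate uses concentration, as in \cite{GZ23}, and holds for simultaneous moves as well.

\begin{proposition}
Under these assumptions, $\EE\|\mu_W-\mu\|\le R\sqrt{8\ln(2n)/L}$.
\end{proposition}
\proof
Put $T_W=T_{r_0}\circ\dots\circ T_{r_{L-1}}$ and $H(y)=\EE T_W(y)$. For fixed $y$, changing one $r_t$ changes $T_W(y)$ by at most $2R$. The bounded differences inequality \cite{McD89}, in its exponential moment form, gives
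\[
\EE\|T_W(y)-H(y)\|\le\eta:=R\sqrt{2L\ln(2n)} .
\]
Let $W_1,\dots,W_m$ each have the law of $W$. By nonexpansiveness,
\[
\EE\|T_{W_1}\circ\dots\circ T_{W_m}(0)-H^m(0)\|\le\sum_{i=1}^m\EE\|T_{W_i}(H^{m-i}0)-H(H^{m-i}0)\|\le m\eta,
\]
whatever their joint law. Apply this once to the consecutive blocks of $(r_t)$ and once to $W_1=\dots=W_m=W$. Dividing by $mL$ and letting $m\to\infty$ gives $\EE\|\mu_W-\mu\|\le2\eta/L$.
\qed

Suppose in addition that the data are rational and that the reward distribution has finite, explicitly listed support. Sampling one word of length $L=\lceil128R^2\ln(2n)/\eps^2\rceil$ gives $\|\mu_W-\mu\|\le\eps$ with probability at least $3/4$. By \cite[Theorem~1.1]{ACIT26}, the mean payoff values of a finite stochastic game can be approximated within $\eps$ in time polynomial in its size and $\log(1/\eps)$. So the value with unlimited foresight can be approximated within $2\eps$ in randomized time polynomial in the input size, $R$ and $1/\eps$.

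\begin{thebibliography}{BEGM15}

\bibitem[AGH15]{AGH15} M.~Akian, S.~Gaubert, and A.~Hochart. Ergodicity conditions for zero-sum games. \emph{Discrete Contin. Dyn. Syst.} 35, 2015.

\bibitem[AGKS22]{AGKS22} X.~Allamigeon, S.~Gaubert, R.~D. Katz, and M.~Skomra. Universal complexity bounds based on value iteration and application to entropy games. arXiv:2206.09044, 2022.

\bibitem[ACIT26]{ACIT26} A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen, and P.~Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

\bibitem[BP87]{BP87} G.~Barles and B.~Perthame. Discontinuous solutions of deterministic optimal stopping time problems. \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 21, 1987.

\bibitem[BK76]{BK76} T.~Bewley and E.~Kohlberg. The asymptotic theory of stochastic games. \emph{Math. Oper. Res.} 1, 1976.

\bibitem[BEGM13]{BEGM13} E.~Boros, K.~Elbassioni, V.~Gurvich, and K.~Makino. On canonical forms for zero-sum stochastic mean payoff games. \emph{Dyn. Games Appl.} 3, 2013.

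\bibitem[BEGM15]{BEGM15} E.~Boros, K.~Elbassioni, V.~Gurvich, and K.~Makino. A pseudo-polynomial algorithm for mean payoff stochastic games with perfect information and few random positions. arXiv:1508.03431, 2015.

\bibitem[BM06]{BM06} T.~Bousch and J.~Mairesse. Finite-range topical functions and uniformly topical functions. \emph{Dyn. Syst.} 21, 2006.

\bibitem[BNS03]{BNS03} A.~D. Burbanks, R.~D. Nussbaum, and C.~T. Sparrow. Extension of order-preserving maps on a cone. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 133, 2003.

\bibitem[CLSZ26]{CLSZ26} K.~Chatterjee, D.~Lurie, R.~Saona, and B.~Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.

\bibitem[Eva89]{Eva89} L.~C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 111, 1989.

\bibitem[GZ23]{GZ23} G.~Garnier and B.~Ziliotto. Percolation games. \emph{Math. Oper. Res.} 48, 2023.

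\bibitem[Gil57]{Gil57} D.~Gillette. Stochastic games with zero stop probabilities. In \emph{Contributions to the Theory of Games III}, Princeton University Press, 1957.

\bibitem[GKK88]{GKK88} V.~Gurvich, A.~Karzanov, and L.~Khachiyan. Cyclic games and an algorithm to find minimax cycle means in directed graphs. \emph{USSR Comput. Math. Math. Phys.} 28, 1988.

\bibitem[Koh80]{Koh80} E.~Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. \emph{Math. Oper. Res.} 5, 1980.

\bibitem[Kre85]{Kre85} U.~Krengel. \emph{Ergodic Theorems}. De Gruyter, 1985.

\bibitem[LS05]{LS05} B.~Lemmens and M.~Scheutzow. On the dynamics of sup-norm non-expansive maps. \emph{Ergodic Theory Dynam. Systems} 25, 2005.

\bibitem[LL69]{LL69} T.~M. Liggett and S.~A. Lippman. Stochastic games with perfect information and time average payoff. \emph{SIAM Rev.} 11, 1969.

\bibitem[LXF26]{LXF26} T.~Lu, H.~Xiao, and Q.~Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.

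\bibitem[McD89]{McD89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.

\bibitem[Mer08]{Mer08} G.~Merlet. Cycle time of stochastic max-plus linear systems. \emph{Electron. J. Probab.} 13, 2008.

\bibitem[MN81]{MN81} J.-F. Mertens and A.~Neyman. Stochastic games. \emph{Internat. J. Game Theory} 10, 1981.

\bibitem[TV86]{TV86} S.~H. Tijs and O.~J. Vrieze. On the existence of easy initial states for undiscounted stochastic games. \emph{Math. Oper. Res.} 11, 1986.

\bibitem[Vig13]{Vig13} G.~Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. \emph{Dyn. Games Appl.} 3, 2013.

\bibitem[Vin97]{Vin97} J.-M. Vincent. Some ergodic results on stochastic iterative discrete events systems. \emph{Discrete Event Dyn. Syst.} 7, 1997.

\bibitem[Zil16]{Zil16} B.~Ziliotto. Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$. \emph{Ann. Probab.} 44, 2016.

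\end{thebibliography}

\end{document}
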